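# Posted Pricing in Large Markets with Arbitrary Stationary Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-market analyses of posted prices usually assume that buyers are independent, at least asymptotically. We show that stationarity is enough. Suppose that the expected optimal welfare of $n$ consecutive buyers is regularly varying with index $\gamma<1$; for i.i.d. values with tail index $\alpha>1$, this holds with $\gamma=1/\alpha$. A seller who knows only $\gamma$ and the values of $O_\gamma(n)$ preceding buyers can post a random fraction of the highest of these values. Whatever the correlations, her revenue is asymptotically at least $0.47(1-\gamma)$ times the optimal welfare. No online policy can guarantee more than $1-\gamma$, even for welfare and with full knowledge of the process.

The same revenue guarantee holds under matroid constraints with adaptive prices, and half of it holds for the welfare of item prices with XOS buyers. Under a moment assumption alone, we obtain constant guarantees on a set of market sizes of positive lower logarithmic density. Finally, for a single item and no past data, we prove that the optimal guarantee is asymptotic to $(1-\gamma)/\log_2(1/(1-\gamma))$ as $\gamma\to1$.

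## 1 Introduction

How much of the optimal welfare can posted prices capture when the number of buyers is large? Correa, Livanos, Pizarro and Verdugo [5] study this question by fixing a distribution and letting the number $n$ of i.i.d. buyers grow. Under the extreme value condition, they show that a fixed price obtains $0.712$ of the expected maximum and that dynamic pricing has constant competition complexity. For the optimal dynamic policy, Kennedy and Kertz [13] had obtained the ratio $0.776$.

Independence is hard to defend in the online marketplaces that motivate these results. Buyers respond to the same news, demand comes in bursts, and the price level drifts. Moreover, the seller typically has past bids, as in the eBay study of [5], but no model of their joint law. On the other hand, with unrestricted dependence the best possible guarantee is $1/n$ [11].

In this work we fix a *stationary process* of buyers and let $n$ grow. We assume no mixing, Markov property or ergodicity. The performance of posted prices turns out to be governed by the rate at which competition increases the optimal welfare.

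### 1.1 Our Results and Contribution

Let $\mathrm{OPT}_n$ be the expected optimal welfare of $n$ consecutive buyers. A market has *growth index* $\gamma$ if $\mathrm{OPT}_n$ is regularly varying with index $\gamma$. Table 1 summarizes our results for $\gamma<1$.

**Guarantees under Arbitrary Stationary Correlations.** For one item, our policy posts a single price: a random fraction of the highest value among the last $O_\gamma(n)$ buyers before the sale. Its *revenue* is asymptotically at least $0.47(1-\gamma)\mathrm{OPT}_n$. No individually rational mechanism earns more than $\mathrm{OPT}_n$, so the guarantee also holds against mechanisms that exploit the correlations.

The order $1-\gamma$ is optimal. For some Markov chain, even the *welfare* of the best informed stopping rule is asymptotically at most $(1-\gamma)\mathrm{OPT}_n$. For comparison, with independent Pareto values the virtual value is $(1-\gamma)x$, so the optimal auction earns exactly $(1-\gamma)\mathrm{OPT}_n$.

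The revenue guarantee extends without loss to $k$ units and to matroids, using prices that are updated after each sale. For XOS buyers, static item prices obtain half of it as welfare. We also treat markets that have no growth index but satisfy a moment condition. There the guarantees hold on a set of market sizes whose logarithmic density we bound from below.

**Selling without History and Competition Complexity.** A seller with no past data can observe the first half of the buyers and sell to the second half. As $\gamma\to1$, this loses a logarithmic factor. Our most technical result is that the loss is unavoidable, including its leading constant, even if the seller knows the law of an ergodic process. This also determines the worst-case competition complexity as $\gamma\to1$. We do not determine the exact optimal constants for fixed $\gamma\in(0,1)$.

| | Our policy (revenue, law unknown) | Any policy (welfare, law known) |
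|---|---|---|
| With history, $0<\gamma<1$ | $\ge 0.47(1-\gamma)$, Thm. 2 | $\le 1-\gamma$, Thm. 4 |
| With history, $\gamma\to1$ | $\ge(1-o(1))(1-\gamma)$, Thm. 2 | $\le 1-\gamma$, Thm. 4 |
| No history, $\gamma\to1$ | $\ge\frac{(1-o(1))(1-\gamma)}{\log_2(1/(1-\gamma))}$, Thm. 5(a) | $\le\frac{(1+o(1))(1-\gamma)}{\log_2(1/(1-\gamma))}$, Thm. 5(b) |

*Table 1: Worst-case fractions of $\mathrm{OPT}_n$, as $n\to\infty$, over stationary single-item markets with growth index $\gamma$.*

### 1.2 Related Work

The i.i.d. large-market theory of [5, 13] has been extended to cost minimization by Livanos and Mehta [18] and to multi-unit dynamic policies by Kong and Murthy [15]. The closest asymptotic work on dependent values is by Kühne and Rüschendorf [16, 17]. They approximate the optimal stopping problem when the law is known and the point process of extremes has a Poisson or Poisson cluster limit. We need no such limit.

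For fixed $n$, prophet inequalities are known under negative dependence [21], linear correlations [12], pairwise independence [2], Markov random fields [10, 19] and mixtures of i.i.d. sequences [9]; see also [4]. Ezra and Garbuz [7] study competition complexity with independent copies of a correlated instance. In our setting, no two parts of the sequence need be independent.

Several of our tools are known. Logarithmically distributed prices come from robust monopoly pricing [1, 3]. The highest sample is used as a threshold in [22]. Our matroid and XOS prices adapt those of Kleinberg and Weinberg [14] and of Feldman, Gravin and Lucier [8]. Averaging over time scales appears in selective prediction [6, 20]. The increasing runs in our hard instances are a version of the classical martingale example [11].

## 2 Preliminaries

Buyers are indexed by $\mathbb Z$, and their types form a strictly stationary sequence. We consider two kinds of markets.

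In a **matroid market**, buyer $i$ has a private value $X_i\ge0$ and a public label in a fixed matroid of finite rank. A set of buyers is feasible if their labels are distinct and form an independent set. Distinct labels in a uniform matroid of rank $k$ give the $k$-unit problem, and $k=1$ is the *single-item market*. A buyer accepts a price that is at most her value.

In an **XOS market**, there is a finite set of items. Each buyer's valuation is a maximum of nonnegative additive functions. A buyer facing item prices takes a utility-maximizing bundle of the remaining items.

For a finite set $A$ of buyers, $W(A)$ denotes the optimal welfare obtainable from $A$. We write $\mathrm{OPT}_n=\mathbf E\,W(\{1,\dots,n\})$ and assume $0<\mathrm{OPT}_1<\infty$. The market has **growth index** $\gamma$ if
$$\lim_{n\to\infty}\mathrm{OPT}_{\lfloor tn\rfloor}/\mathrm{OPT}_n=t^\gamma\qquad\text{for every }t>0.$$
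Throughout, $\beta=1-\gamma$, and $\log$ is the natural logarithm.

For one item and i.i.d. values, the Fréchet family with parameter $\alpha>1$ has $\gamma=1/\alpha$, and the Gumbel and reversed Weibull families have $\gamma=0$ (see [5]). A dependent sequence with marginals in this Fréchet family and positive extremal index also has $\gamma=1/\alpha$. Indeed, its normalized maxima converge in law, and they are uniformly integrable by the union bound. Every bounded stationary market has $\gamma=0$.

For a single item, $G_n$ is the largest expected value of a stopping rule on $X_1,\dots,X_n$ that knows the law of the process. We write $\overline G_n$ when the rule also sees all $X_i$ with $i\le0$. Rules may be randomized. These quantities bound the welfare and revenue of any posted price policy with the same information.

## 3 Welfare and Revenue Guarantees in Correlated Large Markets

Our policy has integer parameters $a,b\ge1$ and a parameter $z\in(0,1)$. It observes the exact types of a set $A$ of $a$ consecutive buyers, whom it does not serve. It then sells to the set $B$ of the next $b$ buyers. It draws $\theta\in[z,1]$ with density $1/(\theta\log(1/z))$, independently of the buyers, and sets prices as follows.

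- **One item.** Post the fixed price $\theta\max_{i\in A}X_i$.
- **Matroids.** Let $W(A\mid S)$ be the largest value of a subset of $A$ that is feasible together with $S$. If $S$ has been served and $S+i$ is feasible, offer buyer $i$ the price $\theta\,(W(A\mid S)-W(A\mid S+i))$.
- **XOS.** Fix an optimal allocation to $A$ and, for each buyer, an additive function attaining her value on her bundle. Let $x_j$ be the resulting contribution of item $j$. Post the static prices $\theta x_j/2$.

We call this the *lookback policy*. Let $\mathrm{ALG}$ denote its **expected revenue** in a matroid market, and **twice its expected welfare** in an XOS market.

### 3.1 Guarantees

All our positive results follow from one finite inequality.

**Theorem 1.** *In every stationary matroid or XOS market,*
$$\mathrm{ALG}\ \ge\ \frac{\mathrm{OPT}_b-(\mathrm{OPT}_{a+b}-\mathrm{OPT}_a)-z\,\mathrm{OPT}_a}{\log(1/z)}.\tag{1}$$

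The first two terms compare the value of $b$ buyers on their own with the value they add to $a$ competitors. If they add much less than they are worth, the competitors carry information about their values, and the policy turns this information into prices.

**Theorem 2.** *Consider a stationary matroid or XOS market with growth index $\gamma\in[0,1)$. For $h>0$, the lookback policy with $a=\lceil hn\rceil$ and $b=n$ satisfies*
$$\liminf_{n\to\infty}\frac{\mathrm{ALG}}{\mathrm{OPT}_n}\ \ge\ \Phi_\gamma(h,z):=\frac{1+(1-z)h^\gamma-(1+h)^\gamma}{\log(1/z)}.$$
*Moreover:*

*(a) If $h=e^{3/(4\beta)}$ and $z=\beta/h$, then $\Phi_\gamma(h,z)\ge0.47(1-\gamma)$.*

*(b) As $\gamma\to1$, we have $\sup_{h,z}\Phi_\gamma(h,z)\ge(1-o(1))(1-\gamma)$.*

*(c) This supremum equals $1$ at $\gamma=0$ and tends to $1$ as $\gamma\to0$.*

Since $\Phi_\gamma$ decreases in $\gamma$, the seller only needs an upper bound on $\gamma$.

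The next theorem assumes nothing beyond stationarity and a condition on a single buyer. The *lower logarithmic density* of $S\subseteq\mathbb N$ is $\liminf_N(\log N)^{-1}\sum_{n\in S,\,n\le N}1/n$.

**Theorem 3.** *Consider a stationary matroid or XOS market in which $\mathbf E\,W(\{1\})^p<\infty$ for all $0<p<\alpha$, where $\alpha\in(1,\infty]$.*

*(a) Let $g\in(1/\alpha,1)$. There is a lookback policy depending only on $g$ and $n$, with $b=n$ and a random $a=O_g(n)$, such that $\mathrm{ALG}\ge0.36(1-g)\mathrm{OPT}_n$ on a set of $n$ of lower logarithmic density at least $1-1/(\alpha g)$.*

*(b) Let $\alpha=\infty$ and $\varepsilon>0$. The lookback policy with $a=b=n$ and a suitable $z=z(\varepsilon)$ has $\mathrm{ALG}\ge(1-\varepsilon)\mathrm{OPT}_n$ on a set of $n$ of logarithmic density one.*

Part (a) covers marginals in the Fréchet family with $\alpha>1$. Part (b) covers the Gumbel and reversed Weibull families. For such marginals, a single posted price extracts nearly the full surplus at almost all market sizes, in the logarithmic sense. We prove Theorems 1–3 in Appendix A.

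### 3.2 Tightness

Let $\nu(\alpha)=(1-1/\alpha)^{1-1/\alpha}/\Gamma(2-1/\alpha)\le1$ be the Kennedy–Kertz ratio for independent values [13].

**Theorem 4.** *For every $\alpha>1$ there is a stationary, irreducible and aperiodic Markov chain with growth index $\gamma=1/\alpha$ such that*
$$\limsup_{n\to\infty}\overline G_n/\mathrm{OPT}_n\le(1-\gamma)\,\nu(\alpha).$$

Inequality (1) is also sharp in its own terms. For $\rho\in(1,2)$, let $z_\rho\in(0,1)$ solve $z(1+\log(1/z))=2-\rho$. If $\mathrm{OPT}_{2n}\le\rho\,\mathrm{OPT}_n$, then (1) with $a=b=n$ and $z=z_\rho$ gives $\mathrm{ALG}\ge z_\rho\mathrm{OPT}_n$. Part (a) below shows that no larger constant is valid for all $n$. Part (b) shows that Theorem 3 must allow exceptional market sizes.

**Proposition 1.** *(a) For every $\rho\in(1,2)$ and $\varepsilon>0$, there is a stationary single-item market with $\mathrm{OPT}_2\le(\rho+\varepsilon)\mathrm{OPT}_1$ in which no price based on the law and the entire past earns more than $(z_\rho+\varepsilon)\mathrm{OPT}_1$ from buyer $1$.*

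*(b) There is a stationary single-item market with all moments finite and $\liminf_n\overline G_n/\mathrm{OPT}_n=0$.*

The proofs are in Appendix B.

## 4 Selling without History and Competition Complexity

Suppose now that the seller sees nobody before buyer $1$. Define
$$\psi(\gamma)=\sup_{0<z<1}\frac{2^{1-\gamma}-1-2^{-\gamma}z}{\log(1/z)},$$
which is positive for every $\gamma<1$.

**Theorem 5.** *(a) In every stationary matroid or XOS market with growth index $\gamma<1$, the lookback policy with $a=\lfloor n/2\rfloor$ and $b=n-a$ has $\liminf_n\mathrm{ALG}/\mathrm{OPT}_n\ge\psi(\gamma)-\varepsilon$, for any $\varepsilon>0$ and a suitable $z=z(\gamma,\varepsilon)$. As $\gamma\to1$,*
$$\psi(\gamma)\ge(1-o(1))\frac{1-\gamma}{\log_2(1/(1-\gamma))}.$$

*(b) For every $\varepsilon>0$ and every $\gamma<1$ sufficiently close to $1$, there is an ergodic stationary single-item market in which $\mathrm{OPT}_n/n^\gamma$ has a finite positive limit, all moments of order below $1/\gamma$ are finite, and*
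$$\limsup_{n\to\infty}\frac{G_n}{\mathrm{OPT}_n}\le(1+\varepsilon)\frac{1-\gamma}{\log_2(1/(1-\gamma))}.$$

Thus, in the worst case and for $\gamma$ near $1$, recent bids are more useful than full knowledge of the law.

Following [5], the large-market competition complexity of a single-item market is
$$\mathcal C=\liminf_{n\to\infty}\ \inf\{n'/n:\ n'\ge n,\ G_{n'}\ge\mathrm{OPT}_n\}.$$

**Corollary 1.** *Every stationary single-item market with growth index $\gamma\in(0,1)$ has $\mathcal C\le\psi(\gamma)^{-1/\gamma}$. As $\gamma\to1$, the supremum of $\mathcal C$ over these markets is asymptotic to $\log_2(1/(1-\gamma))/(1-\gamma)$.*

We prove both statements in Appendix C.

## A Guarantees: Proofs of Theorems 1–3

**Proof of Theorem 1.** For all $x,y\ge0$, integration against the density of $\theta$ gives
$$\mathbf E_\theta\big[\theta x\,\mathbf 1\{\theta x\le y\}\big]=\frac{(\min\{x,y\}-zx)^+}{\log(1/z)}.\tag{2}$$
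Fix the types in $A$ and $B$. We find numbers $x_j,y_j\ge0$, not depending on $\theta$, such that
$$\sum_jx_j=W(A),\qquad\sum_j\min\{x_j,y_j\}\ge W(A)+W(B)-W(A\cup B),\tag{3}$$
and such that the revenue, or twice the welfare for XOS, is at least $\sum_j\theta x_j\mathbf 1\{\theta x_j\le y_j\}$. Then (1) follows from (2) and (3) by taking expectations and using stationarity.

*Matroids.* View the buyers as matroid elements, with equal labels parallel. Let $e_1,\dots,e_r$ be a greedy basis of $A$, with values $x_1\ge\dots\ge x_r$, and put $A_j=\{e_1,\dots,e_j\}$. Say that $S\subseteq B$ *displaces* $j$ if $e_j\in\operatorname{span}(S\cup A_{j-1})$. This property is monotone in $S$.

For $y>0$, let $A^y$ and $B^y$ be the buyers of value at least $y$ in $A$ and $B$. The elements $e_j$ with $x_j\ge y$ span $A^y$. Adding them to $S$ one at a time gives
$$\operatorname{rk}(S\cup A^y)=\operatorname{rk}(S)+\#\{j:\ x_j\ge y,\ S\text{ does not displace }j\}.\tag{4}$$
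Let $y_j$ be the largest $y>0$ for which $B^y$ displaces $j$, or $0$ if there is none. The optimal welfare of a set is the integral of the ranks of its level sets. Integrating (4) with $S=B^y$ therefore gives (3), with equality.

Integrating (4) for a fixed feasible $S$ shows that $W(A\mid S)$ is the sum of the $x_j$ that $S$ does not displace. The number of displaced indices is $r+|S|-\operatorname{rk}(S\cup A_r)$, so serving one more buyer displaces at most one new index. Her price is $\theta x_l$ if that index is $l$, and zero if there is none.

Suppose that $0<\theta x_j\le y_j$. Consider a buyer $i\in B^{y_j}$ who arrives when $S$ has been served, with $i\notin\operatorname{span}(S\cup A_{j-1})$. Then $S+i$ is feasible. She cannot newly displace an index $l<j$, since the exchange property would give $i\in\operatorname{span}(S\cup A_l)$. Her price is thus at most $\theta x_j$, and she buys.

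It follows that the final served set $S$ satisfies $B^{y_j}\subseteq\operatorname{span}(S\cup A_{j-1})$, and hence displaces $j$. The revenue is $\theta$ times the sum of the displaced $x_j$, which gives the required bound.

*XOS.* Define $y_j$ from an optimal allocation to $B$ in the same way as $x_j$ was defined from $A$. Give each item to whichever of its two owners has the larger contribution. This shows $W(A\cup B)\ge\sum_j\max\{x_j,y_j\}$, which implies (3).

Let $p_j=\theta x_j/2$. Each buyer of $B$ could have bought those items of her optimal bundle that are never sold and have $y_j\ge p_j$. Adding revenue and utilities, the welfare is at least
$$\sum_{j\text{ sold}}p_j+\sum_{j\text{ unsold}}(y_j-p_j)^+\ \ge\ \sum_jp_j\mathbf 1\{2p_j\le y_j\}.\qquad\blacksquare$$

**Proof of Theorem 2.** Dividing (1) by $\mathrm{OPT}_n$ and letting $n\to\infty$ gives the first claim.

For $y>0$, take $h=e^{y/\beta}$ and $z=\beta/h$. We have $(1+h)^\gamma-h^\gamma\le\gamma h^{-\beta}$ and $zh^\gamma=\beta h^{-\beta}$. Therefore
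$$\Phi_\gamma(h,z)\ge\beta\,\frac{1-e^{-y}}{y+\beta\log(1/\beta)}.$$
Since $\beta\log(1/\beta)\le1/e$, the choice $y=3/4$ proves (a). The choice $y=\sqrt\beta$ proves (b).

For (c), note that $\Phi_\gamma\le\Phi_0=(1-z)/\log(1/z)<1$. For fixed $z$, $\Phi_\gamma(1,z)$ tends to this expression as $\gamma\to0$, and the expression tends to $1$ as $z\to1$. $\blacksquare$

**Proof of Theorem 3.** Let $r$ be the rank or the number of items. Then $W(\{1,\dots,n\})\le r\max_{i\le n}W(\{i\})$, so $\mathrm{OPT}_n=O(n^{1/p})$ for each $p\in(1,\alpha)$. Hence the nondecreasing sequence $u_n=\log(\mathrm{OPT}_n/\mathrm{OPT}_1)$ satisfies $u_n\le(1/\alpha+o(1))\log n$.

Fix an integer $h\ge2$. Since $\sum_{j/h<n\le j}1/n\to\log h$ as $j\to\infty$,
$$\sum_{n\le N}\frac{u_{hn}-u_n}{n}\le\sum_{j<hN}(u_{j+1}-u_j)\sum_{j/h<n\le j}\frac1n\le\Big(\frac{\log h}{\alpha}+o(1)\Big)\log N.$$
By Markov's inequality, for every $g>0$ the bound
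$$\mathrm{OPT}_{hn}\le h^g\,\mathrm{OPT}_n\tag{5}$$
holds on a set of lower logarithmic density at least $1-1/(\alpha g)$.

(a) Choose an integer $h$ with $y:=(1-g)\log h\in[3/2,2]$. Take $z=1/h$ and $a$ uniform in $\{0,n,\dots,(h-1)n\}$. For $a=0$, inequality (1) holds trivially with $\mathrm{OPT}_0=0$. Averaging (1) over $a$ makes the increments telescope, and under (5),
$$\mathrm{ALG}\ge\frac{\mathrm{OPT}_n-2\,\mathrm{OPT}_{hn}/h}{\log h}\ge(1-g)\frac{1-2e^{-y}}{y}\mathrm{OPT}_n.$$
The function $1-2e^{-y}-0.36y$ is concave and positive at $3/2$ and $2$, which proves (a).

(b) Under (5) with $h=2$, inequality (1) gives the ratio $(2-2^g-z)/\log(1/z)$. Choose $z$ close to $1$, and then $g$ close to $0$. $\blacksquare$

## B Tightness: Proofs of Theorem 4 and Proposition 1

**Proof of Theorem 4.** Let $x_j=\exp(\sqrt{j-1})$. A *cycle* is a run $x_1,\dots,x_T$, where $\mathbf P(T\ge j)=x_j^{-\alpha}$. Concatenate independent cycles. Since $\mu=\mathbf ET<\infty$ and $\mathbf P(T=1)>0$, this is an irreducible, aperiodic, positive recurrent chain. We take its stationary version.

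The cycle maximum $H=x_T$ satisfies $\mathbf P(H\ge x)\le x^{-\alpha}$ and $\mathbf P(H\ge x)\sim x^{-\alpha}$. Let $H_N^*$ be the maximum over $N$ cycles. Then $H_N^*/N^\gamma$ is uniformly integrable and converges in law to a Fréchet variable, so $\mathbf EH_N^*\sim\Gamma(\beta)N^\gamma$.

The cycle containing time $0$ has expected maximum $\mathbf E[TH]/\mu<\infty$. The number of cycles starting in $\{1,\dots,n\}$ is at most $n$, and it lies within $(1\pm\varepsilon)n/\mu$ with probability $1-o(1)$. By uniform integrability,
$$\mathrm{OPT}_n\sim\Gamma(\beta)(n/\mu)^\gamma,\qquad\overline G_n\le w_{\lceil(1+\varepsilon)n/\mu\rceil}+o(n^\gamma),$$
where $w_N$ is the optimal stopping value on $N$ complete independent cycles.

Within a cycle, a rule can only choose the level at which it will stop, if that level is reached. Thus, for $N\ge1$,
$$w_{N+1}-w_N\le\sup_{x>0}\,(x-w_N)x^{-\alpha}=\gamma\beta^{\alpha-1}w_N^{1-\alpha}.$$
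As $w_N\to\infty$, this gives $w_{N+1}^\alpha-w_N^\alpha\le\beta^{\alpha-1}+o(1)$, and so $w_N\le(1+o(1))\beta^\beta N^\gamma$. Letting $\varepsilon\to0$, the limiting ratio is at most $\beta^\beta/\Gamma(\beta)=\beta\nu(\alpha)$. $\blacksquare$

**Proof of Proposition 1.** (a) Put $z=z_\rho$ and $\sigma=2-\rho$. Concatenate independent blocks of length $T$, with a uniform phase that we reveal to the seller. A block starts with a value $H\in[1,R]$ such that $\mathbf P(H\ge x)=1/x$ on $[1,R]$. Each later entry is the previous one times an independent factor $Y\in[z,1]$ with $\mathbf P(Y\ge y)=z/y$ on $[z,1]$.

Since $\mathbf EY=\sigma$, we have $\mathrm{OPT}_1=T^{-1}\mathbf EH\sum_{i=0}^{T-1}\sigma^i$ and
$$2\,\mathrm{OPT}_1-\mathrm{OPT}_2=\mathbf E\min\{X_1,X_2\}\ge(\sigma-\sigma^T)\mathrm{OPT}_1.$$
Conditionally on the past, any price earns at most $1$ at the start of a block, and at most $z$ times the previous entry elsewhere. The revenue is therefore at most $(z+1/\mathbf EH)\mathrm{OPT}_1$. Take $T$ and $R$ large.

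(b) Draw a regime $j\ge1$ with probability $2^{-j}$, and put $u_j=2^{j^2}$. In regime $j$, concatenate independent blocks of length $d_j$, with uniform phase. A block consists of the run $2^ju_j\cdot(1,2,\dots,2^T)$ followed by zeros, where $T\le j$ and $\mathbf P(T\ge t)=2^{-t}$ for $0\le t\le j$.

Let $d_j$ grow so fast that all moments are finite and that, for $n=d_j$, two events contribute at most $1$ to $\mathrm{OPT}_n$: the regime exceeds $j$, or it equals $j$ and an endpoint of $\{1,\dots,n\}$ is among the first $j+1$ positions of a block. Regimes below $j$ contribute at most $\sum_{i<j}2^iu_i=o(u_j)$.

In the remaining case, the seller faces one complete run of regime $j$. This contributes at most $u_j$ to $\overline G_n$ and $(1-o(1))(1+j/2)u_j$ to $\mathrm{OPT}_n$. $\blacksquare$

## C Selling without History: Proofs of Theorem 5 and Corollary 1

Theorem 5(a) follows from (1) and regular variation. For the estimate on $\psi$, take $z=\beta/\log(1/\beta)$ and use $2^\beta-1\sim\beta\log2$.

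For part (b), we first reduce the problem to finding a bounded sequence that is hard for posted prices on a weighted average of horizons. We then construct such a sequence recursively.

### C.1 Two Reductions

Given $(f_n)_{n\ge1}$, set $f_0=0$, interpolate linearly, and define
$$\mathcal I(f)=\int_0^\infty f(t)\,t^{-1-\gamma}\,dt.$$
Let $Y$ be a nonzero stationary sequence taking finitely many nonnegative values. Put $M_n(Y)=\mathbf E\max_{1\le i\le n}Y_i$. Let $P_n(Y)$ be the optimal expected revenue from offering prices in $(0,\infty]$ to $Y_1,\dots,Y_n$ until one is accepted. Here the seller knows the law and sees each value after it rejects her price.

**Lemma 1.** *For such a $Y$ and $\gamma\in(0,1)$, there are a constant $C>0$ and an ergodic stationary sequence, with finite moments of all orders below $1/\gamma$, for which*
$$\mathrm{OPT}_n\sim C\,\mathcal I(M(Y))\,n^\gamma,\qquad G_n\le C\,\mathcal I(P(Y))\,n^\gamma+o(n^\gamma).$$

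*Proof.* Scale $Y$ to be at most $1$, and let $s$ be its number of possible positive values. Let $d\ge\max\{s,3\}$. Encode a value $y$ by a *block* of length $d$ that lists the possible positive values up to $y$ in increasing order and then continues with zeros. A *$d$-epoch* encodes a fresh copy of $(Y_1,\dots,Y_d)$ in $d$ blocks, all multiplied by $u_d=d^\gamma\log^2d$.

Concatenate independent epochs, choosing $d$ with probability proportional to $d^{-3}\log^{-2}d$. The mean epoch length is finite. The stationary version is ergodic, being a factor of a tower over an i.i.d. sequence. A given time lies in a $d$-epoch with probability $q_d=C/(d\log^2d)$, at a uniform position, so $q_du_d=Cd^{\gamma-1}$. The $p$-th moment is at most $\sum_dq_d(s/d)u_d^p$, which is finite when $\gamma p<1$.

Consider the window $\{1,\dots,n\}$. Three contributions to its expected maximum are $o(n^\gamma)$.

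1. Epochs with $d<n^{2/3}$ have entries of size $O(n^{2\gamma/3}\log^2n)$.
2. The expected number of $d$-epochs that meet the window without containing it is at most $2nq_d/d^2$. Over $d\ge n^{2/3}$, these contribute $O(n\sum d^{\gamma-3})=O(n^{(2\gamma-1)/3})$.
3. With probability at most $2sq_d/d$, the window lies in a $d$-epoch and has an endpoint among the first $s$ positions of a block. Over $d\ge n^{2/3}$, this contributes $O(\sum d^{\gamma-2})=o(1)$.

Otherwise, the window lies in one epoch and consists of zeros and $k$ complete increasing runs, some possibly empty. Here $k$ is the number of block starts in the window. Reveal $d$ and the window's position. The conditional expected maximum is $u_dM_k(Y)$. On each run, the first level at which a stopping rule would stop acts as a posted price. Hence the conditional value of the rule is at most $u_dP_k(Y)$.

For a uniform position relative to the block grid, $k\in\{\lfloor n/d\rfloor,\lceil n/d\rceil\}$ has mean $n/d$. Restoring the positions excluded in items 2 and 3 costs $o(n^\gamma)$ by the same estimates. Therefore
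$$\mathrm{OPT}_n=C\sum_{d\ge n^{2/3}}d^{\gamma-1}M(n/d)+o(n^\gamma),\qquad G_n\le C\sum_{d\ge n^{2/3}}d^{\gamma-1}P(n/d)+o(n^\gamma).$$
Both $f=M$ and $f=P$ are continuous and satisfy $f(t)\le\min\{1,t\}$. After division by $n^\gamma$, the sums are Riemann sums converging to $\int_0^\infty u^{\gamma-1}f(1/u)\,du=\mathcal I(f)$. $\blacksquare$

We will repeatedly use the following observation about shifts.

**Claim 1.** *Let $U$ be uniform on $R$ consecutive integers and independent of $\xi$. If $g(\xi)$ is an integer with $|g(\xi)|\le g_0$, then the laws of $(U+g(\xi),\xi)$ and $(U,\xi)$ are within $g_0/R$ in total variation.*

This is immediate after conditioning on $\xi$.

A **scale-free seller** on a window operates as follows. All entries are divided by the window's first nonzero entry. She posts prices to the normalized entries, seeing each after it rejects, and may randomize. Her revenue is then multiplied back by the first nonzero entry. It is zero if there is no such entry. Let $P_n'(Y)$ be the optimal expected revenue of a scale-free seller on $Y_1,\dots,Y_n$.

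**Lemma 2.** *Let $\lambda>1$, and let $Y\le1$ be as above, with positive values in $\{\lambda^g:g\in\mathbb Z\}$. For every $\varepsilon>0$ there is a finite-valued stationary sequence $\widetilde Y$ with*
$$\frac{\mathcal I(P(\widetilde Y))}{\mathcal I(M(\widetilde Y))}\le\frac{\mathcal I(P'(Y))}{\mathcal I(M(Y))}+\varepsilon.$$

*Proof.* Let $\widetilde Y=\lambda^UY$, where $U\in\{1,\dots,R\}$ is independent of $Y$ and $\mathbf P(U=u)$ is proportional to $\lambda^{-u}$. Then $M_n(\widetilde Y)=\mathbf E[\lambda^U]M_n(Y)$. After tilting the law by $\lambda^U/\mathbf E[\lambda^U]$, the variable $U$ is uniform.

Let $\lambda^g$ be the first nonzero entry of $Y$ in the window, with $g=0$ if there is none. A scale-free seller on $Y$ who is told $U+g$ can simulate any seller on $\widetilde Y$. By Claim 1, replacing $U+g$ by an independent uniform variable changes her expected revenue by $O(1/R)$. Thus $P_n(\widetilde Y)\le\mathbf E[\lambda^U](P_n'(Y)+O(1/R))$, uniformly in $n$. Integrate and take $R$ large. $\blacksquare$

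### C.2 The Recursive Construction

Each large value will be followed by a smaller *echo* whose size is hard to price. Before this pair we place a random number of *decoy* pairs. They have negligible value, but a scale-free seller cannot tell them from the real pair in time. Repeating the construction across time scales produces the growth index $\gamma$.

**Parameters.** Let $\beta$ be small. Set
$$K=\log(1/\beta),\quad\lambda=e^{1/K},\quad L=\lceil\beta^{-2}\rceil,\quad Q=(L+1)L^2,\quad\sigma=Q^\beta-1.$$
Let $\eta$ be the largest integer power of $\lambda$ not exceeding $K^{-3}$, and put
$$T=\lfloor K\log(\eta/\sigma)\rfloor,\qquad\zeta=\frac{\sigma}{1+T(1-1/\lambda)},\qquad\varepsilon_0=\frac1{\eta L},\qquad\varepsilon_1=5\varepsilon_0+2\eta\sigma.$$
Let $\delta$ take values in $\{0\}\cup\{\eta\lambda^{-t}:0\le t\le T\}$, with $\mathbf P(\delta\ge x)=\zeta/x$ at each positive point $x$ of this set. This is a valid law because $\zeta\le\sigma\le\eta\lambda^{-T}$. Summing its tail gives the first of the following properties, and the second is immediate:
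$$\mathbf E\delta=\sigma,\qquad p\,\mathbf P(\delta\ge p)\le\zeta\,\mathbf 1\{p\le\eta\}\quad(p>0).\tag{6}$$
As $\beta\to0$, we have $\sigma\sim\beta\log Q\sim6\beta K$ and $T(1-1/\lambda)\sim K$. Hence
$$\zeta/\log Q\sim\beta/K,\qquad\varepsilon_1=O(\beta/K^2).\tag{7}$$

**Patterns.** Fix a depth $J\ge2$ and a large integer $R$. For $0\le j\le J$ we define a random vector $\Pi_j$ of length $\ell_j=Q^j$. It is placed on $\{0,\dots,\ell_j-1\}$, with zeros elsewhere. Start with $\Pi_0=(1)$.

To build $\Pi_j$, write $\ell=\ell_{j-1}$ and $D=D_j=L^2\ell$, and make the following independent draws.

- Draw $N$ uniformly from $\{1,\dots,L\}$.
- Draw $U_0,\dots,U_{L-1}$ uniformly from $\{R^j+1,\dots,2R^j\}$. Set $c_N=1$ and $c_i=\lambda^{-U_i}c_{i+1}$ for $i<N$.
- Let $\delta_N$ be a copy of $\delta$. For $i<N$, let $\delta_i$ equal $\eta$ with probability $1-\eta$, and be a fresh copy of $\delta$ otherwise.

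For $0\le i\le N$, *pair $i$* consists of two fresh independent copies of $\Pi_{j-1}$. The *lead* is multiplied by $c_i$ and starts at position $iD$. The *echo* is multiplied by $\delta_ic_i$ and starts at position $(i+1)D-L\ell$. All other entries are zero. Pair $N$ is *real*, and the earlier pairs are *decoys*. The $2(L+1)$ intervals of length $\ell$ that can hold a lead or an echo are called *slots*.

Until the last step of Section C.3, $\beta$ and $J$ are fixed. The notation $o(1)$ refers to $R\to\infty$, uniformly over sellers and over windows of length at most $\ell_J$.

The following facts hold by induction for large $R$. The pattern $\Pi_j$ has exactly one entry equal to $1$, its *peak*, and all its other entries are at most $\eta$. Its positive entries are $\lambda^g$ with $|g|=O(R^j)$. Its decoys have entries of size $o(1)$. For $j\ge1$, its *prefix*, meaning the vector of entries before the peak, has a nonzero entry.

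We also use a *reference experiment* with pairs $0,\dots,L$, in which $c_0=1$, $c_{i+1}=\lambda^{U_i}c_i$, and every $\delta_i$ has the decoy law. Given $N=i$, pairs $0,\dots,i$ of $\Pi_j$ differ from the reference experiment in only two ways: a common factor, which a scale-free seller does not see, and the law of $\delta_i$.

**Lemma 3.** *Let $1\le j\le J$.*

*(i) Multiplying the prefix of $\Pi_j$ by a fixed integer power of $\lambda$ changes its law by $o(1)$ in total variation.*

*(ii) On any fixed window, a scale-free seller earns at most $\varepsilon_0+o(1)$ from $\Pi_j$.*

*Proof.* (i) Given $N$, the prefix has two independent parts. The first contains the decoys, and equals $\lambda^{-U_{N-1}}$ times a vector independent of $U_{N-1}$. The second is a prefix of $\Pi_{j-1}$. Apply Claim 1 to the first part and induction to the second, noting that the prefix of $\Pi_0$ is empty.

(ii) The decoy law of $\delta_i$ is at least $\eta$ times the law of $\delta$. Therefore
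$$\mathbf P(\text{sale in pair }i\mid N=i)\le\eta^{-1}\,\mathbf P_{\rm ref}(\text{sale in pair }i).$$
The events on the right are disjoint. Averaging over $i$, the probability of a sale in the real pair is at most $1/(\eta L)$. Such a sale earns at most $1$, and a sale in a decoy earns $o(1)$. $\blacksquare$

Let $r_n(\Pi_j)$ be the sum, over all windows of length $n$ in $\mathbb Z$, of the optimal expected scale-free revenue on that window. The seller may know the window's position. Let $m_n(\Pi_j)$ be the corresponding sum of expected maxima. Put $D_j'=D_j-(L+1)\ell_{j-1}$.

**Lemma 4.** *For $2\le j\le J$ and $\ell_{j-1}\le n\le\ell_j$,*
$$r_n(\Pi_j)\le\frac{\zeta}{1-\eta}\min\{D_j,(n-D_j')^+\}+\varepsilon_1n+o(1).$$

*Proof.* Choose a scale-free seller for each window, and split the revenue according to where the sale occurs. Decoys contribute $o(1)$ in total. Each slot meets $n+\ell-1\le2n$ windows. There are four remaining cases.

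*Case 1: the real lead.* Condition on $N=i$ and fix a window meeting this lead. The earlier entries of the window have the form $\lambda^{-U_{i-1}}\xi$, where $\xi$, $U_{i-1}$ and the lead are independent. Let $\lambda^g$ be the lead's first nonzero entry in the window, with $g=0$ if there is none.

After division by $\lambda^g$, the earlier entries are $\lambda^{-(U_{i-1}+g)}\xi$. Since $|g|=O(R^{j-1})$, Claim 1 lets us replace $U_{i-1}+g$ by an independent uniform variable, at cost $o(1)$. A scale-free seller facing only the lead can then generate these entries herself. By Lemma 3(ii) for $\Pi_{j-1}$, the revenue is at most $\varepsilon_0+o(1)$. This case contributes at most $2n\varepsilon_0+o(1)$.

*Case 2: the real echo, away from its peak.* These entries are at most $\eta\delta_N$, so the contribution is at most $2n\eta\sigma$.

*Case 3: the peak of the real echo, in a window that misses the real lead.* Given $N$, such a window contains only zeros and part of a copy of $\Pi_{j-1}$, multiplied by the independent factor $\delta_N\le1$. By Lemma 3(ii), the contribution is at most $2n\varepsilon_0+o(1)$.

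*Case 4: the peak of the real echo, in a window that meets the real lead.* Fix a window meeting both slots of pair $i$, and condition on $N=i$. Given $\delta_i=x>0$, let $\pi_x$ be the subprobability law of the unnormalized price offered to the echo's peak. It is restricted to the event that the peak is in the window and the item is still unsold.

On this event the window contains the echo's whole prefix, which has a nonzero entry. So the event and the price are determined by the seller's randomness, the entries before the echo, and $x$ times the prefix of an independent copy of $\Pi_{j-1}$. By Lemma 3(i), $\pi_x$ is within $o(1)$ of $\pi_\eta$ in total variation. By (6), the conditional revenue at the peak is at most
$$\int p\,\mathbf P(\delta\ge p)\,\pi_\eta(dp)+o(1)\le\zeta\,\pi_\eta((0,\eta])+o(1).$$
In the reference experiment, $\delta_i=\eta$ with probability at least $1-\eta$. Consequently,
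$$(1-\eta)\,\pi_\eta((0,\eta])\le\mathbf P_{\rm ref}(\text{sale at the peak of echo }i).$$
These events are disjoint for different $i$. Averaging over $N$, each window contributes at most $\zeta/((1-\eta)L)+o(1)$ to this case, however many pairs it meets.

It remains to count the windows that meet both slots of some pair $i\in\{1,\dots,L\}$. For each $i$, their starting points form an interval of at most $(n-D_j')^+$ integers. Consecutive intervals are translates by $D_j$. Their union therefore has at most $L\min\{D_j,(n-D_j')^+\}+n$ points.

Since $\zeta/((1-\eta)L)\le\varepsilon_0$, adding the four cases proves the lemma. $\blacksquare$

### C.3 Proof of Theorem 5(b)

A window of length $n\le\ell_{j-1}$ meets at most one slot of $\Pi_j$. Each slot holds a copy of $\Pi_{j-1}$ times an independent multiplier, possibly zero. The expected multipliers sum to a number $\mu_j$ with $1+\sigma\le\mu_j\le1+\sigma+o(1)$. Scale-free revenue and maxima are both homogeneous, so for such $n$,
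$$r_n(\Pi_j)=\mu_j\,r_n(\Pi_{j-1}),\qquad m_n(\Pi_j)=\mu_j\,m_n(\Pi_{j-1}).$$
Also $m_n(\Pi_j)\ge n$, because $n$ windows contain the peak. Combining these facts with Lemma 4, for $2\le j\le J$ and $t\in[\ell_{j-1},\ell_j]$ we get
$$r_t(\Pi_J)\le(1+\sigma)^{J-j}\Big[\frac{\zeta}{1-\eta}\min\{D_j,(t-D_j')^+\}+\varepsilon_1t\Big]+o(1),\qquad m_t(\Pi_J)\ge(1+\sigma)^{J-j}\,t.$$
The bounds survive linear interpolation because their breakpoints are integers.

Put $S=\ell_J^\beta=(1+\sigma)^J$. On $[\ell_{j-1},\ell_j]$, the quantity $(1+\sigma)^{J-j}t^\beta$ lies between $S/(1+\sigma)$ and $S$. Moreover, $t^{-1-\gamma}=t^\beta t^{-2}$, and
$$\int_0^\infty\frac{\min\{D_j,(t-D_j')^+\}}{t^2}\,dt=\log\Big(1+\frac{D_j}{D_j'}\Big)=\log\Big(1+\frac{L^2}{L^2-L-1}\Big)=:\chi.$$
Hence each of these $J-1$ intervals satisfies
$$\int_{\ell_{j-1}}^{\ell_j}\frac{r_t(\Pi_J)}{t^{1+\gamma}}\,dt\le S\Big(\frac{\zeta\chi}{1-\eta}+\varepsilon_1\log Q\Big)+o(1),\qquad\int_{\ell_{j-1}}^{\ell_j}\frac{m_t(\Pi_J)}{t^{1+\gamma}}\,dt\ge\frac{S\log Q}{1+\sigma}.\tag{8}$$
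The entries of $\Pi_J$ have expected sum $S+o(1)$, so $r_t(\Pi_J)\le(S+o(1))t$. The interval $[0,\ell_1]$ therefore contributes at most $S(1+\sigma)/\beta+o(1)$ to the revenue integral.

Let $Y$ repeat one realization of $\Pi_J$ with period $2\ell_J$ and a uniform phase. This sequence is stationary and finite-valued. A window of length $n\le\ell_J$ meets at most one repetition, and revealing the phase can only help the seller. Thus
$$2\ell_JM_n(Y)=m_n(\Pi_J),\qquad2\ell_JP_n'(Y)\le r_n(\Pi_J)\qquad(n\le\ell_J).$$
For longer windows we use $P_n'(Y)\le1$. They contribute at most $2S/\gamma$ to $2\ell_J\,\mathcal I(P'(Y))$. Together with (8), this gives
$$\frac{\mathcal I(P'(Y))}{\mathcal I(M(Y))}\le(1+\sigma)\left[\frac{\zeta\chi}{(1-\eta)\log Q}+\varepsilon_1+\frac{(1+\sigma)/\beta+2/\gamma+o(1)}{(J-1)\log Q}\right].$$

For each $\beta$, choose $J$ and then $R$ so large that the last fraction is at most $\beta^2$. Now let $\beta\to0$. Then $\sigma,\eta\to0$ and $\chi\to\log2$. By (7), the right side is asymptotic to
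$$\frac{\beta\log2}{K}=\frac{\beta}{\log_2(1/\beta)}.$$
Applying Lemma 2 with error $\beta^2$, and then Lemma 1, produces the required ergodic market. $\blacksquare$

### C.4 Proof of Corollary 1

If $c^\gamma\psi(\gamma)>1$, then Theorem 5(a) and regular variation give $G_{\lceil cn\rceil}\ge\mathrm{OPT}_n$ for all large $n$. Hence $\mathcal C\le\psi(\gamma)^{-1/\gamma}$.

Put $\kappa=\beta/\log_2(1/\beta)$. In the market of Theorem 5(b), $G_{n'}\ge\mathrm{OPT}_n$ with $n'\ge n$ forces $(1+\varepsilon)\kappa\,(n'/n)^\gamma\ge1-o(1)$ as $n\to\infty$. So this market has $\mathcal C\ge((1+\varepsilon)\kappa)^{-1/\gamma}$.

As $\gamma\to1$, we have $\psi(\gamma)\ge(1-o(1))\kappa$ and $\kappa^{-1/\gamma}\sim1/\kappa$. Since $\varepsilon$ is arbitrary, the two bounds match asymptotically. $\blacksquare$
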